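# Playing the Unbiased Sequence: How Many Switches Does Optimal Dynamic Regret Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret measures an online learner against a moving comparator. Wang et al. (2026) showed that a comparator of path-length $P$ can be followed by an unbiased random sequence with $P/\varepsilon$ expected switches and excess loss $O(T\varepsilon^2)$ on smooth losses. That sequence is built from the comparator and is never played. We ask whether the learner, who does not see the comparator, can switch as rarely. For smooth and $\lambda$-strongly convex losses fixed in advance, we show that dynamic regret of order $\lambda T\varepsilon^2$ takes
$$\Theta\Big(\kappa\Big(\frac P\varepsilon+\log\frac1\varepsilon\Big)\log^2\frac1\varepsilon\Big)$$
switches for small $\varepsilon$, where $\kappa$ is a condition number. The upper bound is dimension-free and holds on every rounded convex domain. The lower bound holds on a ball. In particular, for known $P\le T^{0.99}$, regret $O(\log T+T^{1/3}P^{2/3})$ takes $\Theta((\log T+T^{1/3}P^{2/3})\log^2T)$ switches. Earlier methods needed about $\sqrt T$ switches even for $P=0$. The key idea is to play an unbiased estimate of gradient descent plus a multiscale bet, whose winnings pay for the variance of the estimate. The same method gives matching bounds for smooth convex losses.

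## 1 Introduction

Many learning systems must adapt to a changing environment although every change of decision is expensive. We study this tension in online convex optimization (OCO). In round $t$ the learner picks $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$, and then sees a convex loss $f_t$. Its performance against comparators $u_1,\dots,u_T\in\mathcal X$ is the dynamic regret (Zinkevich, 2003), which is usually bounded through the path-length $P_T$:
$$\text{D-Reg}_T(u_{1:T})=\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big],\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
We also count the learner's switches, $J(x_{1:T})=\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\}$.

When switches are free, the optimal rates are $\sqrt{T(1+P_T)}$ for convex losses (Zhang et al., 2018) and, up to logarithms, $1+T^{1/3}P_T^{2/3}$ for strongly convex losses (Baby & Wang, 2021; 2022). Wang et al. (2026) recently derived both from one lemma: every comparator sequence admits a random sequence $V_{1:T}$ with
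$$\mathbb E V_t=u_t,\qquad \mathbb E\|V_t-u_t\|^2\le\varepsilon^2,\qquad \mathbb E J(V_{1:T})\le P_T/\varepsilon. \tag{1}$$
On smooth losses, this sequence loses only $O(T\varepsilon^2)$ to the comparator. So a rarely changing sequence of good decisions always exists. Their learner, however, may switch in every round.

In this paper, we determine how many more switches it takes to reach the same accuracy online. For well-conditioned losses, the price is a factor $\log^2(1/\varepsilon)$ and an additive $\log^3(1/\varepsilon)$. Our contributions are the following.

- We show that online gradient descent (OGD) with step size $\eta$ can be emulated with $O(\eta\log^2(1/\eta))$ switches per round, even when the iterates and comparators lie on the boundary (Theorem 3).
- We give a step-size rule that turns this emulation into optimal dynamic regret for strongly convex losses, with a switch bound that holds with probability one (Theorem 4).
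- We prove a lower bound that matches in $P$, $\varepsilon$ and $\kappa$, including the logarithms (Theorem 5). We do the same for smooth convex losses (Theorems 6 and 7).

## 2 Related Work

**Table 1.** Regret and switches for $P_T\le P\le T^{0.99}$, with Lipschitz, curvature and domain constants suppressed. Our rows assume a rounded domain and a known $P$. The lower bound in the last row is for large $d$.

| Method | Losses | Comparator | Regret | Switches |
|---|---|---|---|---|
| Sherman & Koren (2021); Agarwal et al. (2023) | smooth, strongly convex | fixed | $\widetilde O(1)$ | $\widetilde O(d\sqrt T)$ |
| Agarwal et al. (2024) | convex | fixed | $O(\sqrt T)$ | $\widetilde O(\sqrt{dT})$ |
| Wang et al. (2026) | strongly convex | moving | $\widetilde O(1+T^{1/3}P^{2/3})$ | up to $T$ |
| **This work** | smooth, strongly convex | moving | $O(\log T+T^{1/3}P^{2/3})$ | $\Theta((\log T+T^{1/3}P^{2/3})\log^2T)$ |
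| **This work** | smooth, convex | moving | $O(\sqrt{T(1+P)})$ | $\Theta(\sqrt{T(1+P)}\log^2T)$ |

**Dynamic regret minimization.** The methods cited above place no limit on the learner's switches. Work on smoothed online learning charges for the distance moved; see arXiv:2612.24094 for strongly convex losses. Such a charge does not bound the number of moves. The closest result is that of Mhaisen & Iosifidis (2026), who charge for each switch. For smooth convex losses and unknown $P_T$, they bound dynamic regret plus switches by $\widetilde O(T^{2/3}(1+P_T)^{1/3})$, with dimension-dependent factors.

**Regret minimization with few switches.** Let $S$ be the switching budget. Randomization gives regret $O(\sqrt T+T/S)$ for a fixed set of experts (Kalai & Vempala, 2005; Geulen et al., 2010). For oblivious convex losses, Agarwal et al. (2024) obtain $\widetilde O(\sqrt T+\sqrt d\,T/S)$. For smooth strongly convex losses, the known bound is $\widetilde O(1+d^2T/S^2)$ (Sherman & Koren, 2021; Agarwal et al., 2023). Sherman and Koren also prove $\Omega(T/S^2)$ for a restricted class of algorithms, and $\Omega(T/S)$ against adaptive adversaries. All these results concern a fixed comparator.

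**Borrowed ideas.** Trading switches for variance by unbiased rounding comes from Wang et al. (2026). Pasteris et al. (2024), among others, restart OGD on dyadic intervals. Our use of these restarts is a pathwise, one-sided relative of the dyadic variance bounds of Maxwell & Woodroofe (2000) and Peligrad & Utev (2005). Sampling one term of a telescoping sum follows Rhee & Glynn (2015). Doubling the window and restarting from an average follows Hazan & Kale (2014), and Baby & Wang (2019) restart when a change is detected.

## 3 Emulation via a Rarely Switching Sequence

### 3.1 Preliminaries

Norms are Euclidean, and $\Pi_{\mathcal A}$ denotes projection onto $\mathcal A$.

**Assumption 1 (rounded domain).** $\mathcal X=\mathcal K+B(0,r)$ for a compact convex set $\mathcal K$ and some $r>0$, and $\mathcal X\subseteq B(0,R)$.

**Assumption 2 (oblivious smooth losses).** The losses are fixed before the game, and $f_t$ is revealed after round $t$. For all $x,y\in\mathcal X$, we have $\|\nabla f_t(x)\|\le G$ and
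$$\frac\lambda2\|y-x\|^2\le f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle\le\frac\beta2\|y-x\|^2 .$$

The case $\lambda=0$ is that of general convex losses. We write
$$H=\beta+G/r,\qquad \kappa=H/\lambda .$$
Assumption 1 covers balls, such as the enlarged domain of Wang et al. (2026), and the $r$-neighborhood of any compact convex set. We assume nothing about where the losses are minimized.

We use two standard tools. First, a step $y'=\Pi_{\mathcal A}(y-\gamma g)$ on a closed convex set satisfies, for all $v\in\mathcal A$,
$$\langle g,y-v\rangle\le\frac{\|v-y\|^2-\|v-y'\|^2}{2\gamma}+\frac\gamma2\|g\|^2. \tag{2}$$
Second, the Huber function
$$\phi_\rho(v)=\max_{\|e\|\le\rho}\Big\{\langle v,e\rangle-\tfrac12\|e\|^2\Big\}$$
is convex, $1$-smooth and $\rho$-Lipschitz, and $0\le\phi_\rho(v)\le\|v\|^2/2$.

### 3.2 From Gradient Descent to a Lazy Learner

**Direct rounding.** The construction behind (1) is causal, so one could apply it to the iterates of OGD. Ignore the boundary for a moment. The iterates move by $O(\eta)$ per round, and OGD's own error is $O(\eta)$ per round. Keeping the variance at that level requires $\varepsilon\approx\sqrt\eta$, which gives about $\sqrt\eta$ switches per round. For $\eta\approx1/T$, this is the known count of $\sqrt T$.

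**Technical contributions.** We allow a larger variance and pay for it separately. The variance is large only if the gradient sum is large on some dyadic interval. In that case, a copy of OGD restarted on that interval makes a profit. We therefore add a small multiple of all these copies to the target, and round the sum without bias.

Near the boundary, the rounding must make its large jumps in feasible directions. The first lemma replaces the domain by a half-space.

**Lemma 1.** *For each $a\in\mathcal X$ there are a unit vector $\nu$ and $h\in[0,\infty]$ such that $\mathcal H_a=\{v:\langle v,\nu\rangle\ge-h\}$ contains $\mathcal X-a$, and every $v\in\mathcal H_a$ satisfies*
$$f_t(\Pi_{\mathcal X}(a+v))\le f_t(a)+\langle\nabla f_t(a),v\rangle+\frac H2\|v\|^2 .$$

The second lemma provides the sequence that the learner plays.

**Lemma 2.** *Let $\mathcal H$ be a set of this form, and let $L=2^n$, where either $n=0$ or $16\gamma H(n+1)2^n\le1$. Fix $g_1,\dots,g_L$ of norm at most $G$, and set $y_1=0$ and $y_{t+1}=\Pi_{\mathcal H}(y_t-\gamma g_t)$. There is a random sequence $V_1,\dots,V_L\in\mathcal H$, with $V_t$ computed from $g_1,\dots,g_{t-1}$, that always has at most $3n+1$ switches and satisfies, for every $\ell\le L$,*
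$$\mathbb E\sum_{t=1}^{\ell}\Big[\langle g_t,V_t\rangle+\frac H2\|V_t\|^2\Big]\le\sum_{t=1}^{\ell}\langle g_t,y_t\rangle+\frac{\|y_{\ell+1}\|^2}{4\gamma}+\gamma G^2\ell .$$

Algorithm 1 chains these sequences. It keeps an *anchor* $a_t$, where gradients are evaluated, and a *shadow* $s_t$, which takes the role of the OGD iterate.

> **Algorithm 1: Lazy-OGD$(p,\eta)$**
>
> 1. Set $\gamma=2\eta$ and $a=s_1=p\in\mathcal X$. Let $n$ be the largest integer allowed in Lemma 2.
> 2. Divide time into phases of $2^n$ rounds. In each phase, start fresh sequences $y$ and $V$ on $\mathcal H_a$.
> 3. In round $t$, play $x_t=\Pi_{\mathcal X}(a+V_t)$. Then set $g_t=\nabla f_t(a)$, $a_t=a$ and $s_{t+1}=a+y_{t+1}/2$.
> 4. If $t$ ends a phase, replace $s_{t+1}$ by $\Pi_{\mathcal X}(s_{t+1})$ and set $a=s_{t+1}$.

The anchors and shadows depend only on the losses, so they are deterministic.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\tau$ and all $u_1,\dots,u_\tau\in\mathcal X$, Algorithm 1 satisfies*
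$$\mathbb E\,\text{D-Reg}_\tau\le\sum_{t=1}^\tau\Big[\frac{\|u_t-s_t\|^2-\|u_t-s_{t+1}\|^2}{2\eta}-\frac\lambda2\|u_t-a_t\|^2+3\eta G^2\Big]. \tag{3}$$
*Counting the first round as a switch, it makes at most*
$$3(n+2)+192\,\eta H(n+2)^2\tau \tag{4}$$
*switches in these rounds. Moreover, $2^n\le\max\{1,1/(64\eta H)\}$ and $\|s_{t+1}-p\|\le\|s_t-p\|+\eta G$.*

**Remark.** Inequality (3) has the same form as the usual guarantee of OGD. A round costs one gradient and $O(d(n+1))$ arithmetic operations. Projections onto $\mathcal X$ or $\mathcal K$ are needed only when $V_t$ changes or a phase begins.

## 4 Methods

Both methods first *batch the game into at most $N$ rounds*, for an $N$ specified below. Let $b=\lceil T/N\rceil$. We repeat each decision for $b$ rounds and pass the average of the $b$ losses to the algorithm. Any leftover rounds reuse the last decision. Averaging preserves Assumption 2.

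### 4.1 Strongly Convex Losses

A small constant step reacts too slowly to a large jump of the comparator. By (4), a large step causes too many switches. We therefore double the step when the shadow moves far and halve it when the shadow stays close. The threshold for moving far rises each time it is crossed, which limits the number of doublings.

Given $P\ge0$ and $0<\varepsilon\le G/\lambda$, let $W$ be the smallest power of two larger than $64G^2/(\lambda\varepsilon)^2$, and set
$$\Lambda=\log_2\frac{2G}{\lambda\varepsilon},\qquad Q=\lceil76P/\varepsilon\rceil+\log_2W,\qquad N=WQ .$$

> **Algorithm 2: Lazy dynamic regret minimization**
>
> Batch the game into at most $N$ rounds. Start with any $p\in\mathcal X$ and $w=\mu=1$. Repeat the following *stage* until the game ends.
>
> 1. Set $\eta=8/(\lambda w)$ and $\rho=\mu\varepsilon\sqrt{W/w}$, and start Lazy-OGD$(p,\eta)$.
> 2. If $\|s_{t+1}-p\|\ge\rho$ after some round $t\le w$, *abort* the stage. Keep $p$, and set $w\leftarrow w/2$ and $\mu\leftarrow\mu+\min\{\mu^2/Q,\mu/5\}$.
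> 3. Otherwise, *complete* the stage after $w$ rounds. Set $p\leftarrow\frac1w\sum_{t=1}^wa_t$ and $w\leftarrow\min\{2w,W\}$.

**Theorem 4.** *Under Assumptions 1 and 2 with $\lambda>0$, Algorithm 2 always satisfies*
$$J(x_{1:T})=O\Big(\kappa\Big(\frac P\varepsilon+\Lambda\Big)\Lambda^2\Big).$$
*For every comparator sequence with $P_T\le P$, it satisfies*
$$\mathbb E\,\text{D-Reg}_T=O\Big(\lambda T\varepsilon^2+\frac{G^2}\lambda\Big(\frac P\varepsilon+\Lambda\Big)\Big).$$
*The hidden constants are absolute.*

The next theorem shows that this number of switches is necessary.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\beta\ge2\lambda>0$, $d\ge\beta/\lambda-1$ and $\mathcal X=B(0,r)$ with $r=G/(4\lambda)$. Let*
$$\varepsilon\le\frac{cG}\beta,\qquad T\ge\frac{G^2}{\lambda^2\varepsilon^2}\Big(1+\frac P\varepsilon\Big).$$
*Suppose a learner has $\mathbb EJ(x_{1:T})\le S$ and $\mathbb E\,\text{D-Reg}_T\le\lambda T\varepsilon^2$ for all losses satisfying Assumption 2 and all comparators with $P_T\le P$. Then*
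$$S\ge c\,\kappa\Big(\frac P\varepsilon+\Lambda\Big)\Lambda^2 .$$

In the next three remarks, $G,\beta,\lambda,r$ are constants.

**Remark.** Let $P\le T^{0.99}$, and take $\varepsilon$ to be a large constant times $\max\{(P/T)^{1/3},\sqrt{(\log T)/T}\}$. Then regret $O(\log T+T^{1/3}P^{2/3})$ takes $\Theta((\log T+T^{1/3}P^{2/3})\log^2T)$ switches. This regret is no larger than the bound of Wang et al. (2026). Their method, however, needs neither smoothness, a rounded domain, an oblivious adversary, nor knowledge of $P$.

**Remark.** For $P=0$, a budget of $S$ switches gives regret $O(\log T+Te^{-\Omega(S^{1/3})})$, in place of $\widetilde O(1+d^2T/S^2)$. The exponent $1/3$ is optimal already on an interval. Thus $O(\log^3T)$ switches suffice for regret $O(\log T)$, while $\Omega(\log^3T)$ are needed even for regret $T^{0.99}$.

**Remark.** If each switch costs one unit, take $\varepsilon$ of order $\max\{(P\log^2T/T)^{1/3},T^{-1/2}\}$, capped at $G/\lambda$. Expected dynamic regret plus switching cost is then $O(\log^3T+T^{1/3}P^{2/3}\log^{4/3}T)$. In our setting, this improves the $\widetilde O(T^{2/3}(1+P)^{1/3})$ bound of Mhaisen & Iosifidis (2026).

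### 4.2 General Convex Losses

Here a constant step suffices. Given $0<\delta\le GR$, batch the game with $N=\lceil G^2R(R+P)/\delta^2\rceil$ and run Algorithm 1 with $\eta=\delta/G^2$.

**Theorem 6.** *Under Assumptions 1 and 2, for every comparator sequence with $P_T\le P$, this learner satisfies*
$$\mathbb E\,\text{D-Reg}_T=O\Big(\delta T+\frac{G^2R(R+P)}\delta\Big),\qquad J(x_{1:T})=O\Big(\frac{HR(R+P)}\delta\log^2\Big(2+\frac{G^2}{H\delta}\Big)\Big).$$

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $\lambda=0$, $\mathcal X=B(0,R)$, $\beta\ge G/R$, $\delta\le cG^2/\beta$, $d\ge\beta R^2/\delta$ and $T\ge G^2R(R+P)/\delta^2$. If a learner guarantees $\mathbb EJ(x_{1:T})\le S$ and $\mathbb E\,\text{D-Reg}_T\le\delta T$ whenever Assumption 2 holds and $P_T\le P$, then*
$$S\ge c\,\frac{\beta R(R+P)}\delta\log^2\frac{G^2}{\beta\delta}.$$

**Remark.** The two bounds match, because $\beta\le H\le2\beta$ in Theorem 7. Taking $\delta$ of order $\sqrt{(1+P)/T}$ gives the last row of Table 1.

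## 5 Theoretical Analysis

We prove Lemma 2 and Theorems 4 and 5 here. The other proofs are in Appendix A.

### 5.1 Proof of Lemma 2

If $n=0$, take $V_1=0$. Assume now that $n\ge1$. The construction below is causal, so for the analysis of a fixed $\ell$ we may set $g_t=0$ for $t>\ell$. Then $y_{L+1}=y_{\ell+1}$.

Write $v=v^\perp+v^\parallel\nu$ with $v^\perp\perp\nu$, and let $\mathcal C=\{v:v^\parallel\ge0\}$. Projections onto $\mathcal C$ and $\mathcal H$ keep $v^\perp$. They replace $v^\parallel$ by $\max\{0,v^\parallel\}$ and $\max\{-h,v^\parallel\}$, respectively.

**The bets.** For $0\le k\le n$, split $\{1,\dots,L\}$ into dyadic intervals of length $2^k$. On each such interval $I$, run OGD on $\mathcal C$ with step $\gamma$, starting from $0$. Let $z_t^k$ be its iterate in round $t$, and let $e_I$ be the iterate after the last update on $I$. Put
$$\mathcal E_k=\sum_{|I|=2^k}\|e_I\|^2,\qquad \mathcal E=\sum_{k=0}^n\mathcal E_k,\qquad \bar z_t=\frac1{n+1}\sum_{k=0}^nz_t^k .$$
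Applying (2) with $v=0$ on every interval and averaging over $k$ gives
$$\sum_{t=1}^\ell\langle g_t,\bar z_t\rangle\le-\frac{\mathcal E}{2\gamma(n+1)}+\frac\gamma2G^2\ell. \tag{5}$$
We will construct $V_t$ with mean $y_t+\bar z_t$. We round $z_t^n+\bar z_t$ and $y_t-z_t^n$ separately.

**Rounding $z_t^n+\bar z_t$.** Let $\Delta_t^k=z_t^{k+1}-z_t^k$. Since $z_t^0=0$,
$$z_t^n+\bar z_t=\sum_{k=0}^{n-1}c_k\Delta_t^k,\qquad c_k=1+\frac{n-k}{n+1}\le2 .$$
Consider a dyadic interval of length $2^{k+1}$ with left half $I^-$ and right half $I^+$, and put $e=e_{I^-}$. On $I^-$, we have $\Delta_t^k=0$. On $I^+$, the two copies of OGD start at $e$ and $0$ and receive the same gradients. The map $x\mapsto\max\{0,x\}$ is nondecreasing and $1$-Lipschitz. Hence, on $I^+$,
$$\Delta_t^k=e^\perp+\omega_t\nu,\qquad\text{where }\omega_t\in[0,e^\parallel]\text{ is nonincreasing in }t.$$

Draw $t_*$ uniformly from $\{1,\dots,L\}$ and $U$ uniformly from $(0,1)$, independently. For $t\le t_*$, set $\hat z_t=0$. For $t>t_*$, exactly one dyadic interval has $t_*\in I^-$ and $t\in I^+$. Using the $k$, $e$ and $\omega_t$ of that interval, set
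$$\hat z_t=c_k2^{n-k}\big(e^\perp+\mathbf 1\{Ue^\parallel<\omega_t\}\,e^\parallel\nu\big)\in\mathcal C .$$
A given $I^-$ of length $2^k$ contains $t_*$ with probability $2^{k-n}$. Therefore $\mathbb E\hat z_t=z_t^n+\bar z_t$, and
$$\sum_{t=1}^L\mathbb E\|\hat z_t\|^2\le\sum_{k<n}2^k\cdot2^{k-n}\cdot4\cdot4^{n-k}\,\mathcal E_k=4L\sum_{k<n}\mathcal E_k. \tag{6}$$
The rounds after $t_*$ form at most $n$ intervals $I^+$. The sequence $\hat z$ changes at most once on entering each of them and once inside it. So it has at most $2n$ switches.

**Rounding $y_t-z_t^n$.** The components orthogonal to $\nu$ agree, so $y_t=z_t^n-D_t\nu$ with $D_1=0$. Here we put $z_{L+1}^n=e_{\{1,\dots,L\}}$. Comparing the two updates gives, by induction,
$$D_{t+1}=\min\big\{h,\ D_t+\max\{0,-(z_t^n-\gamma g_t)^\parallel\}\big\}.$$
Thus $D_t$ is nondecreasing and lies in $[0,\min\{h,L\gamma G\}]$. Also,
$$D_t^2\le D_{L+1}^2\le2\mathcal E_n+2\|y_{L+1}\|^2 .$$

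Use the grid $\{0\}\cup\{\min\{h,2^i\gamma G\}:0\le i\le n\}$. If $D_t$ is a grid point, set $\hat D_t=D_t$. If it lies between consecutive grid points $q<q'$, set $\hat D_t=q'$ when $U(q'-q)<D_t-q$, and $\hat D_t=q$ otherwise. Then $\mathbb E\hat D_t=D_t$ and $\hat D_t\in[0,h]$. The sequence $\hat D$ is nondecreasing, so it has at most $n+1$ switches. Since $\hat D_t\le\max\{2D_t,\gamma G\}$,
$$\hat D_t^2\le8\mathcal E_n+8\|y_{L+1}\|^2+\gamma^2G^2. \tag{7}$$

**Paying for the variance.** Let $V_t=\hat z_t-\hat D_t\nu$. This sequence lies in $\mathcal H$, has mean $y_t+\bar z_t$, and has at most $3n+1$ switches. By (6) and (7),
$$\frac H2\sum_{t=1}^\ell\mathbb E\|V_t\|^2\le8HL\big(\mathcal E+\|y_{L+1}\|^2\big)+H\gamma^2G^2\ell .$$
The condition on $\gamma$ gives $8HL\le\frac1{2\gamma(n+1)}\le\frac1{4\gamma}$ and $H\gamma\le\frac12$. Adding (5) cancels the term in $\mathcal E$ and proves the lemma. ∎

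### 5.2 Proof of Theorem 4

We first analyze the batched game, against comparators of path-length at most $P$. Put $A=\lambda W\varepsilon^2$. By the choice of $W$,
$$64G^2/\lambda<A\le128G^2/\lambda,\qquad Q\ge\log_2W\ge7 .$$
The stage boundaries are deterministic, so Theorem 3 applies to each stage. In every stage,
$$\eta G\le\frac{8G}{\lambda\sqrt w}<\varepsilon\sqrt{W/w}\le\rho .$$
Hence a stage with $w=1$ is never aborted, and the algorithm is well defined. It also follows that every stage ends with its shadow within $2\rho$ of $p$.

**Counting switches.** The shadow stays within $w\eta G=8G/\lambda<\varepsilon\sqrt W$ of $p$. So aborts occur only while $\mu<\sqrt W$.

An abort that adds $\mu^2/Q\le\mu/5$ to $\mu$ lowers $1/\mu$ by at least $5/(6Q)$. There are at most $6Q/5$ of these. Every other abort multiplies $\mu$ by $6/5$, so there are at most $1+2\log_2W$ of those. In total, there are at most $3.5Q$ aborts.

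Each completed stage with $w<W$ doubles $w$, so there are at most $3.5Q+\log_2W$ such stages. At most $N/W=Q$ stages are completed with $w=W$, and at most one stage is unfinished. The number of stages is therefore $K\le10Q$.

In each stage, $\eta H\tau\le8\kappa$ and $n\le\log_2W=O(\Lambda)$. By (4), a stage has $O(\kappa\Lambda^2)$ switches. Since $Q=O(P/\varepsilon+\Lambda)$, the switch bound follows.

**Regret of one stage.** Let $\mu_*$ be the final value of $\mu$, and let $M=A\mu_*/(8\varepsilon)$. Every stage has $\rho/\eta\le M$.

Number the rounds of stage $j$ as $1,\dots,\tau$. Let $P_j$ be the path-length inside the stage, and let $\bar u_j$ and $\bar a_j$ be the averages of its comparators and anchors. Put $\zeta=s_{\tau+1}-p$ and $v=\bar u_j-p$. Summation by parts gives
$$\sum_{t=1}^\tau\big(\|u_t-s_t\|^2-\|u_t-s_{t+1}\|^2\big)=2\langle u_\tau-p,\zeta\rangle-\|\zeta\|^2-2\sum_{t=2}^\tau\langle u_t-u_{t-1},s_t-p\rangle .$$
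We have $\|s_t-p\|<\rho$ for $t\le\tau$, as well as $\|\zeta\|\le2\rho$ and $\|u_\tau-\bar u_j\|\le P_j$. By (3) and Jensen's inequality, the expected regret $\mathcal R_j$ of the stage satisfies
$$\mathcal R_j\le\frac1\eta\Big(\langle v,\zeta\rangle-\frac{\|\zeta\|^2}2\Big)-\frac{\lambda\tau}2\|\bar u_j-\bar a_j\|^2+3MP_j+\frac{24G^2}\lambda. \tag{8}$$

**A Lipschitz potential.** With the parameters of stage $j$, define
$$\Psi_j(u)=\frac4\eta\,\phi_{4\rho}(u-p).$$
This function is nonnegative and $16M$-Lipschitz. If the last stage is unfinished, put $\Psi_{K+1}=0$. Otherwise, define $\Psi_{K+1}$ from the updated parameters. We claim that
$$\mathcal R_j\le\Psi_j(\bar u_j)-\Psi_{j+1}(\bar u_j)+3MP_j+\frac{24G^2}\lambda-\frac{A\mu^2}{32}\mathbf 1\{j\text{ is aborted}\}. \tag{9}$$

Suppose the stage is not aborted. The first term of (8) is at most $\Psi_j(\bar u_j)$, by the definition of $\phi$. This settles the unfinished case. If the stage is completed, the next step size is at least $\eta/2$, so
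$$\Psi_{j+1}(\bar u_j)\le\frac4\eta\|\bar u_j-\bar a_j\|^2=\frac{\lambda w}2\|\bar u_j-\bar a_j\|^2 .$$
As $\tau=w$, this proves (9).

Suppose the stage is aborted. The next stage has the same $p$, step size $2\eta$, and radius at most $\frac65\sqrt2\rho\le\frac74\rho$. Hence $\eta\Psi_{j+1}(\bar u_j)=2\langle v,e\rangle-\|e\|^2$ for some $e$ with $\|e\|\le7\rho$. The vector $(\zeta+2e)/4$ has norm at most $4\rho$, so
$$\eta\Psi_j(\bar u_j)\ge\langle v,\zeta+2e\rangle-\frac{\|\zeta+2e\|^2}8\ge\langle v,\zeta\rangle-\frac{\|\zeta\|^2}4+\eta\Psi_{j+1}(\bar u_j).$$
Substituting this into (8) leaves the negative term $-\|\zeta\|^2/(4\eta)\le-\rho^2/(4\eta)=-A\mu^2/32$. This proves (9).

**Summing over stages.** Choose a uniformly random round in each stage. Jensen's inequality and the triangle inequality then give $\sum_{j<K}\|\bar u_{j+1}-\bar u_j\|\le P$. Strong convexity gives $\operatorname{diam}\mathcal X\le2G/\lambda$, so $\Psi_1(\bar u_1)\le G^2/\lambda$. The update of $\mu$ gives $\sum_{\text{aborts}}\mu^2\ge Q(\mu_*-1)$. Summing (9), we obtain
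$$\sum_j\mathcal R_j\le(1+240Q)\frac{G^2}\lambda+19MP-\frac{AQ}{32}(\mu_*-1).$$
Since $Q\ge76P/\varepsilon$, we have $19MP\le AQ\mu_*/32$. The terms in $\mu_*$ cancel, and the total is at most $4AQ=4\lambda N\varepsilon^2$.

**Undoing the batching.** Replace each comparator by the first one of its batch. This does not increase the path-length, and it changes the comparator's loss by at most $(b-1)GP$. There are at most $b-1$ leftover rounds, each with regret at most $G^2/(2\lambda)$ by strong convexity. Using $b-1\le T/N$ and $\varepsilon\le G/\lambda$,
$$\mathbb E\,\text{D-Reg}_T\le4\lambda(T+N)\varepsilon^2+\frac TN\Big(GP+\frac{G^2}{2\lambda}\Big)\le6\lambda T\varepsilon^2+\frac{512\,G^2Q}\lambda .\qquad∎$$

### 5.3 Proof of Theorem 5

We use a random sequence with a weak trend at every scale. Fix an integer $b\ge1$. A sequence of order $0$ is one uniform random sign repeated $b$ times, which we call a cell. To get a sequence of order $k$, concatenate two independent sequences of order $k-1$, and add
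$$2^{-k/2}\operatorname{sgn}(\text{sum of the first sequence})$$
to every entry of the second. We set $\operatorname{sgn}0=0$.

**Lemma 8.** *Let $\xi$ have order $m$, and let $Z=(b2^{m/2})^{-1}\sum_t\xi_t$. Then $|\xi_t|\le3.5$ and $\mathbb E|Z|\ge(m+1)/270$. Moreover, suppose $X_t$ is bounded and is computed from $\xi_1,\dots,\xi_{t-1}$ and independent randomness. Then*
$$\mathbb E\sum_t\big(\xi_tX_t-\tfrac12X_t^2\big)\le50\,b\,\big(1+\mathbb EJ(X)\big).$$

Thus the best constant in hindsight gains order $bm^2$, while a learner gains only $O(b)$ per switch.

**Parameters.** Let $d_0=\lfloor\beta/\lambda\rfloor-1$, which is at least $\kappa/9$. Choose $m$ with $2^m\le G/(\lambda\varepsilon)<2^{m+1}$, and set
$$\theta=\frac{m+1}{270},\qquad \alpha=\frac{6\varepsilon2^{m/2}}{\theta\sqrt{d_0}},\qquad \Gamma=\lambda d_0\alpha^2b .$$
Then $\Gamma\theta^2=36\lambda\varepsilon^2b2^m$. For small $c$, we have $\theta^2\ge4800$ and $m+1\ge\Lambda/2$. The bound on $\varepsilon$ also gives
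$$d_02^m\le cG^2/(\lambda\varepsilon)^2. \tag{10}$$

**Episodes.** All centers and comparators below are supported on the first $d_0$ coordinates. An *episode* of order $k$ with center $q\in\mathcal X$ consists of $d_0$ blocks of $b2^k$ rounds. Block $i$ draws a fresh sequence $\xi$ of order $k$ and uses the losses
$$f_t(x)=\frac\lambda2\|x-q\|^2+\lambda d_0\alpha^2\Big[\phi_4\Big(\frac{x_i-q_i}\alpha\Big)-\xi_t\,\frac{x_i-q_i}\alpha\Big].$$
These losses are $\lambda$-strongly convex and $\beta$-smooth. Their gradients have norm at most $G/2+7.5\lambda d_0\alpha$, which is at most $G$ by (10) for small $c$.

Because $|\xi_t|<4$, clipping $(x_i-q_i)/\alpha$ to $[-4,4]$ can only lower the bracket. On that range, $\phi_4(X)=X^2/2$. Suppose each center is determined by the sequences of earlier episodes. Applying Lemma 8 to each block gives
$$\mathbb E[\text{learner's loss}]\ge-50\,\Gamma\,(S+\text{number of blocks}). \tag{11}$$
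Let $Z\in\mathbb R^{d_0}$ collect the normalized sums of an episode's blocks. Since $\phi_4(X)\le X^2/2$, a fixed $u$ has total loss on the episode at most
$$\lambda d_0b\Big(2^k\|u-q\|^2-\alpha2^{k/2}\langle Z,u-q\rangle\Big). \tag{12}$$

We use two arrangements of episodes. In each, $b$ is the largest integer for which the episodes fit into $T$ rounds. By (10) and the bound on $T$, we have $b\ge1$, so the episodes fill at least $T/2$ rounds. The remaining rounds use the loss $\frac\lambda2\|x-u\|^2$, where $u$ is the last comparator. This can only increase the regret. The losses and comparators are independent of the learner's randomness, so its guarantees also hold on average over them.

**A moving comparator.** Use $K=1+\lfloor P/(6\varepsilon)\rfloor$ episodes of order $m$ with center $0$. In each episode, let the comparator have coordinates $u_i=\frac12\alpha\theta2^{-m/2}\operatorname{sgn}Z_i$. Its norm is at most $3\varepsilon$, so it is feasible and $P_T\le P$.

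By (12) and $\mathbb E|Z_i|\ge\theta$, its expected loss per episode is at most $-\Gamma d_0\theta^2/4$. If $S\le Kd_0\theta^2/800$, then (11) gives expected regret at least
$$\frac{\Gamma Kd_0\theta^2}8=\frac92\lambda\varepsilon^2\cdot Kd_0b2^m>\lambda T\varepsilon^2 .$$
This contradicts the hypothesis. Hence $S=\Omega(\kappa\Lambda^2P/\varepsilon)$.

**A fixed comparator.** Use episodes of orders $k=0,1,\dots,m$. Let $F_k$ be the sum of the bounds (12) over the episodes before episode $k$. Set $q_0=0$, and for $k\ge1$ let $q_k$ be the minimizer of $F_k$. Episode $k$ has center $q_k$. By induction,
$$F_k(u)=\min F_k+\lambda d_0b(2^k-1)\|u-q_k\|^2 .$$
Adding (12) and minimizing gives
$$q_{k+1}=q_k+\frac{\alpha2^{k/2}Z}{2(2^{k+1}-1)},\qquad \min F_{k+1}\le\min F_k-\frac\Gamma8\|Z\|^2 .$$
Since $|Z_i|\le3.5\cdot2^{k/2}$, each coordinate of the center moves by at most $2\alpha$ per episode. So all the $q_k$ have norm at most $2\alpha(m+1)\sqrt{d_0}=3240\,\varepsilon2^{m/2}$. By (10), they lie in $\mathcal X$ for small $c$.

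By Lemma 8, the fixed comparator $q_{m+1}$ has expected loss at most
$$-\frac{\Gamma d_0}8\sum_{k=0}^m\frac{(k+1)^2}{270^2}\le-\frac{\Gamma d_0(m+1)\theta^2}{24}.$$
There are $d_0(m+1)$ blocks, and $d_0b2^m\ge T/4$. If $S\le d_0(m+1)\theta^2/4800$, then (11) gives expected regret at least
$$\frac{\Gamma d_0(m+1)\theta^2}{48}\ge\frac{3(m+1)}{16}\lambda T\varepsilon^2>\lambda T\varepsilon^2 .$$
Hence $S=\Omega(\kappa\Lambda^3)$. Together, the two bounds prove the theorem. ∎

## 6 Conclusion

For well-conditioned smooth losses, an online learner can reach the accuracy of the auxiliary sequence in (1) with $\log^2(1/\varepsilon)$ times as many switches, plus an additive $\log^3(1/\varepsilon)$. Both overheads are necessary. The upper bound pays for the variance of a rarely switching sequence with bets at all time scales. The lower bound places a weak trend at each of those scales.

Our regret bounds hold in expectation, need a bound on the path-length, and use gradients at anchors that may differ from the played points. We leave open whether the same switch counts are possible with gradients at the played points only, and what it costs to adapt to an unknown path-length.

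## AI Use Statement

An AI system produced the results and the text of this paper. The proofs have not been refereed or machine-checked.

## References

- N. Agarwal, S. Kale, K. Singh, A. Thakurta. Differentially private and lazy online convex optimization. COLT, 2023.
- N. Agarwal, S. Kale, K. Singh, A. Thakurta. Improved differentially private and lazy online convex optimization. ICML, 2024. arXiv:2312.11534.
- D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.
- D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
- D. Baby, Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
- S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
- E. Hazan, S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. JMLR, 2014.
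- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- M. Maxwell, M. Woodroofe. Central limit theorems for additive functionals of Markov chains. Annals of Probability, 2000.
- N. Mhaisen, G. Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.
- S. Pasteris, C. Hicks, V. Mavroudis, M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. NeurIPS, 2024.
- M. Peligrad, S. Utev. A new maximal inequality and invariance principle for stationary sequences. Annals of Probability, 2005.
- C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- U. Sherman, T. Koren. Lazy OCO: online convex optimization on a switching budget. COLT, 2021. Corrected version: arXiv:2102.03803.
- *Smoothed online learning with strongly convex losses.* arXiv:2612.24094, 2026.
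- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proofs

### A.1 Proof of Lemma 1

Let $o=\Pi_{\mathcal K}(a)$ and $s=\|a-o\|\le r$. Define
$$\mathcal H_a=\{v:s^2+2\langle a-o,v\rangle\le r^2\}.$$
This set has the stated form, with $h=\infty$ when $s=0$.

For $u\in\mathcal X$, the optimality of $o$ gives $\langle a-o,u-o\rangle\le rs$. Hence $s^2+2\langle a-o,u-a\rangle\le2rs-s^2\le r^2$, so $u-a\in\mathcal H_a$.

For $v\in\mathcal H_a$, we have $\|a+v-o\|^2\le r^2+\|v\|^2$. Since $B(o,r)\subseteq\mathcal X$, the point $x=\Pi_{\mathcal X}(a+v)$ is within $\|v\|^2/(2r)$ of $a+v$. Also $\|x-a\|\le\|v\|$. Smoothness now gives
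$$f_t(x)\le f_t(a)+\langle\nabla f_t(a),v\rangle+\frac{G}{2r}\|v\|^2+\frac\beta2\|v\|^2 .\qquad∎$$

### A.2 Proof of Theorem 3

Consider the first $\ell$ rounds of a phase with anchor $a$, and put $v_t=u_t-a\in\mathcal H_a$. By Lemma 1 and Assumption 2,
$$f_t(x_t)-f_t(u_t)\le\langle g_t,V_t-v_t\rangle+\frac H2\|V_t\|^2-\frac\lambda2\|v_t\|^2 .$$
By Lemma 2 and (2), the expected regret of these rounds is at most
$$\sum_{t=1}^\ell\frac{\|v_t-y_t\|^2-\|v_t-y_{t+1}\|^2}{2\gamma}+\frac{\|y_{\ell+1}\|^2}{4\gamma}+\frac32\gamma G^2\ell-\frac\lambda2\sum_{t=1}^\ell\|v_t\|^2 .$$
Expanding the squares, with $\gamma=2\eta$ and $y_1=0$, shows that the first two terms add up to
$$\sum_{t=1}^\ell\frac{\|v_t-y_t/2\|^2-\|v_t-y_{t+1}/2\|^2}{2\eta}.$$
Here $v_t-y_t/2=u_t-s_t$. The projection at the end of a phase can only bring $s_{t+1}$ closer to $u_t$. Summing over phases proves (3).

A phase has at most $3n+2$ switches, including one at its start. The maximality of $n$ gives $2^{-n}<64\eta H(n+2)$. Thus $(3n+2)\lceil\tau/2^n\rceil$ is at most (4). If $n\ge1$, the condition of Lemma 2 gives $2^n\le1/(64\eta H)$.

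Finally, $\|y_{t+1}-y_t\|/2\le\eta G$, and projection onto $\mathcal X$ does not increase the distance to $p$. This proves the last claim. ∎

### A.3 Proof of Theorem 6

We have $\|s_t-a_t\|\le(2^n-1)\eta G\le G/H\le r\le R$, so $\|s_t\|\le2R$. Therefore
$$\|u_t-s_t\|^2-\|u_{t-1}-s_t\|^2\le6R\|u_t-u_{t-1}\| .$$
By (3), the expected regret of the batched game is at most
$$\frac{2R^2+3RP}\eta+3\eta G^2N\le6\delta N .$$
Undoing the batching multiplies this by $b$ and adds at most $(b-1)G(P+2R)\le2\delta T$. The total is at most $8\delta T+6\delta N$. Since $N\le2G^2R(R+P)/\delta^2$, the regret bound follows.

The switch bound follows from (4), because
$$1\le\eta HN\le\frac{2HR(R+P)}\delta,\qquad 2^n\le\max\Big\{1,\frac{G^2}{H\delta}\Big\}.\qquad∎$$

### A.4 Proof of Theorem 7

Choose $m$ with $2^m\le G^2/(\beta\delta)<2^{m+1}$, and set
$$\theta=\frac{m+1}{270},\qquad d_0=\Big\lfloor\frac{\beta R^2}{16\delta}\Big\rfloor,\qquad K=1+\Big\lfloor\frac P{2R}\Big\rfloor,\qquad \alpha^2=\frac{16\,\delta\,2^m}{\beta\theta^2}.$$
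For small $c$, we have $\theta\ge30$ and $d_0\ge1$. Let $b=\lfloor T/(Kd_02^m)\rfloor$, which is at least $1$, and let $\Gamma=\beta\alpha^2b$.

Use $K$ episodes of $d_0$ blocks, followed by zero losses. Block $i$ of an episode draws a fresh sequence of order $m$ and uses
$$f_t(x)=\beta\alpha^2\big[\phi_4(x_i/\alpha)-\xi_tx_i/\alpha\big].$$
This loss is convex and $\beta$-smooth, and its gradient has norm at most $7.5\beta\alpha\le30G/\theta\le G$. Inequality (11) holds as before.

In each episode, take the comparator with coordinates $u_i=\alpha\theta2^{-m/2}\operatorname{sgn}Z_i$. Then $\|u\|^2\le16\delta d_0/\beta\le R^2$ and $P_T\le P$. Its expected loss per block is at most $-\Gamma\theta^2/2$. If $S\le Kd_0\theta^2/400$, the expected regret is at least
$$\Gamma Kd_0\theta^2/4=4\delta\cdot Kd_0b2^m\ge2\delta T .$$
Hence $S>Kd_0\theta^2/400$, which is of the claimed order. ∎

### A.5 Proof of Lemma 8

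Write $\xi_t=\sum_{k=0}^m\chi_t^k$, where $\chi^0$ consists of the signs and $\chi^k$ consists of the terms added at order $k$. Then $|\chi_t^k|\le2^{-k/2}$. Since $\sum_{k\ge0}2^{-k/2}<3.5$, the bound on $|\xi_t|$ follows.

**The sum.** Let $Z_k$ be the normalized sum at order $k$, and let $\sigma_k=\|Z_k\|_{L^2}$. Each $Z_k$ is symmetric, and $\sigma_0=1$. With $Z'$ an independent copy of $Z_{k-1}$,
$$Z_k=\frac{Y+Z'}{\sqrt2},\qquad Y=Z_{k-1}+\frac{\operatorname{sgn}Z_{k-1}}{\sqrt2}.$$
Consequently,
$$\sigma_k^2\ge\sigma_{k-1}^2+\mathbb E|Z_{k-1}|/\sqrt2. \tag{13}$$

We show by induction that $\|Z_k\|_{L^4}\le3\sigma_k$. This is clear for $k=0$. If it holds for $k-1$, then $\|Y\|_{L^4}\le3.71\sigma_{k-1}$ and $\|Y\|_{L^2}\le1.71\sigma_{k-1}$, because $\sigma_{k-1}\ge1$. By independence and symmetry,
$$\mathbb EZ_k^4=\tfrac14\big(\mathbb EY^4+6\sigma_{k-1}^2\mathbb EY^2+\mathbb EZ'^4\big)\le\tfrac14(190+18+81)\sigma_{k-1}^4\le81\sigma_k^4 .$$

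Hölder's inequality now gives $\mathbb E|Z_k|\ge\sigma_k^3/\|Z_k\|_{L^4}^2\ge\sigma_k/9$. Substituting this into (13) yields $\sigma_k\ge\sigma_{k-1}+1/30$. Hence $\mathbb E|Z_m|\ge(m+1)/270$.

**The gain per switch.** Let $\mathcal F_t$ be generated by the independent randomness and the signs of all cells that have begun by round $t$. Then $X_t$ is $\mathcal F_{t-1}$-measurable. Define
$$Y_t^k=\mathbb E\Big[\sum_{s\ge t}\chi_s^k\ \Big|\ \mathcal F_{t-1}\Big],$$
which is zero after the last round. On each aligned group of $2^k$ cells, $\chi^k$ is an odd function of the signs in that group. So groups that have not begun contribute zero to $Y_t^k$. Only the group containing $t$ remains, and therefore $|Y_t^k|\le b2^{k/2}$.

Put $X_t^k=X_t\mathbf 1\{|X_t|<7\cdot2^{-k/2}\}$ and $X_0^k=0$. Summing geometric series gives
$$\sum_k|X_t-X_t^k|\,2^{-k/2}\le\tfrac12X_t^2,\qquad \sum_k|X_t^k|\,2^{k/2}\le25. \tag{14}$$
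The first inequality shows that $\xi_tX_t-\frac12X_t^2\le\sum_k\chi_t^kX_t^k$. By the tower property and summation by parts,
$$\mathbb E\sum_t\chi_t^kX_t^k=\mathbb E\sum_tX_t^k(Y_t^k-Y_{t+1}^k)=\mathbb E\sum_t(X_t^k-X_{t-1}^k)Y_t^k .$$
A term on the right is nonzero only in the first round or at a switch of $X$. By the second inequality in (14), each such round contributes at most $50b$ after summing over $k$. ∎
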